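# A local estimator for the conditional extreme value index under sharp conditions on the oscillation of the tail scale

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Conditional tail index; efficiency; fractional derivative; local estimation; scale mixture.

*MSC 2020:* Primary 62G32; secondary 62G05, 62G20.

**Abstract.** We estimate a real-valued conditional extreme value index at a fixed covariate value, using the roughly $k_n$ exceedances of a non-random threshold in a window around it. The local moment estimator is known to be asymptotically normal when the tail oscillates by $o(k_n^{-1/2})$ over the window. We assume instead that the rescaled log-excesses are within $O(k_n^{-1/2})$ of their generalized Pareto limit, and let their scale vary by a factor $1+\delta_n$ that has a known bound. We construct an estimator that is asymptotically normal at rate $\sqrt{k_n}$. For a negative index, $\delta_n$ need not tend to zero. For a zero index, $k_n\delta_n^4\to0$ suffices. If only the oscillation of the scale is restricted and convergence is to be locally uniform, no estimator can relax either condition. For a negative index and $\delta_n\to0$ slowly, we find the optimal asymptotic variance and attain it. In a model with a moving endpoint, the rate of convergence improves by a power of the sample size.

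## 1 INTRODUCTION

The extreme value index governs extrapolation beyond the range of a sample. When a positive response $Y$ is observed together with a random covariate $X\in\mathbb R^p$, the index becomes a function of the covariate. Write $\overline F(\cdot;x)$, $U(\cdot;x)$ and $y^*(x)$ for the survival function, tail quantile function and right endpoint of $Y$ given $X=x$. The conditional index $\gamma(x)\in\mathbb R$ is defined by
$$\lim_{t\to\infty}\frac{U(ty;x)-U(t;x)}{a(t;x)}=\int_1^y u^{\gamma(x)-1}du,\qquad y>0,$$
for some positive function $a(\cdot;x)$.

Goegebeur, Guillou, & Osmann (2014) estimate $\gamma(x)$ by a kernel version of the moment estimator of Dekkers, Einmahl, & de Haan (1989). It uses the exceedances of a threshold $\omega_n$ whose covariates fall in a window $B_n$ around $x$. Let $k_n$ be their expected number, and put
$$\Phi_n:=\max_{0\le t\le6}\sup_{z\in B_n}\left|\frac{m_t(z)}{m_t(x)}-1\right|,\qquad m_t(z):=\mathbb E\left[\ln^t(Y/\omega_n)\mathbf 1\{Y>\omega_n\}\mid X=z\right].$$
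Their Theorem 2 gives a normal limit at rate $\sqrt{k_n}$ under a second order condition, a bias condition, smoothness of the covariate density, and
$$k_n\Phi_n^2\to0.\tag{1}$$
Condition (1) is severe for short tails. It forces the endpoint to vary over $B_n$ by no more than about $k_n^{-1/2}$ times its distance to the threshold.

In this paper we keep a bias condition on the *shape* of the excess distributions, and determine how much their *scale* may vary. Let $1+\delta_n$ bound the ratio of any two scales in the window. Under the shape condition, (1) gives $\delta_n=O(k_n^{-1/2})$. Our results are as follows.

- The error that the scale causes in the local moment estimator is quadratic, so $k_n\delta_n^4\to0$ is enough (Theorem 1).
- For $\gamma(x)<0$, a new estimator is asymptotically normal at rate $\sqrt{k_n}$ as soon as $\delta_n$ has a known bound. The sign of $\gamma(x)$ need not be known (Theorem 2, the main result).
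- For $\gamma(x)<0$ and $\delta_n\to0$, a one-step version attains an explicit variance (Theorem 3).
- When nothing is known about the scale except its oscillation, boundedness of $\delta_n$ for $\gamma(x)<0$, and $k_n\delta_n^4\to0$ for $\gamma(x)=0$, are necessary for locally uniform results of this kind. The variance in Theorem 3 is optimal if $\delta_n\to0$ slowly (Theorem 4).

Oscillation conditions are common in the work on a real-valued conditional index. Daouia, Gardes, & Girard (2013, Theorem 3) impose the analogue of (1) on the survival function for their refined Pickands estimator. Stupfler (2013) treats a moment estimator with a random threshold under an oscillation condition on the log-quantile function, and Gardes (2015) proves consistency for a general class of estimators. Pere, Ilmonen, & Viitasaari (2025) show that the moment estimator tolerates perturbations of the data of order $o(k_n^{-1/2})$ relative to the tail scale. For heavy tails, much more heterogeneity is known to be admissible; see Einmahl, de Haan, & Zhou (2016), Einmahl & He (2023) and Daouia, Hachem, & Stupfler (2026). Our contribution therefore lies mainly in the case $\gamma(x)\le0$.

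Pooled short-tailed excesses follow, approximately, a scale mixture of beta laws. The link between such mixtures and fractional calculus is classical (Williamson, 1956; Hashorva & Pakes, 2010), and their estimation for a known integer shape is studied by Balabdaoui & Wellner (2007). We use this link to estimate the shape. Moment conditions that eliminate a mixing law are the principle of functional differencing (Bonhomme, 2012). Projecting a score off higher order nuisance derivatives appears in Waterman & Lindsay (1996).

Section 2 introduces the estimator and its limit law. Section 3 deals with efficiency and sharpness, Section 4 works out the rates for a moving endpoint, and Section 5 contains the proofs. All results are asymptotic and pointwise in $x$, with a non-random threshold and a single kernel.

## 2 THE ESTIMATOR AND ITS ASYMPTOTIC PROPERTIES

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. For a kernel $K$ with support $\Omega$ and a bandwidth $h_n$, set
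$$B_n:=x-h_n\Omega,\qquad k_n:=n\,\mathbb P(X\in B_n,Y>\omega_n),\qquad Z:=\ln(Y/\omega_n).$$
We assume $k_n\to\infty$ throughout. The symbol $\mathbb E_n$ denotes expectation given $\{X\in B_n,Y>\omega_n\}$. Label the observations in this event $1,\dots,N$, and write
$$K_i:=K\left(\frac{x-X_i}{h_n}\right),\qquad \widehat{\mathbb E}_nf(Z):=\frac{\sum_{i\le N}K_if(Z_i)}{\sum_{i\le N}K_i}.$$

To obtain locally uniform statements, we allow the law of $(X,Y)$ to depend on $n$. Its index at $x$ is denoted by $\gamma_n$. We suppose that $\gamma_n\to\gamma\in\mathbb R$, and that $\gamma_n=O(k_n^{-1/2})$ if $\gamma=0$. For a fixed law, $\gamma_n=\gamma=\gamma(x)$. The assumptions below need only hold for large $n$.

**Assumption $(\mathcal K)$** *$K$ is a bounded density with compact support, and $\mathbb E_nK((x-X)/h_n)\ge c_K>0$.*

The weight $W:=K((x-X)/h_n)/\mathbb E_nK((x-X)/h_n)$ is then bounded. So is $\tau_n:=\mathbb E_nW^2\ge1$, which equals one for a uniform kernel.

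For $\xi\le0$, let $T_\xi$ have survival function $(1+\xi t)_+^{-1/\xi}$, with $T_0$ standard exponential. Its moments are $c_t(\xi)=t!/\prod_{i=1}^t(1-i\xi)$. Put $\xi_n:=\min(\gamma_n,0)$ and $\gamma_n^+:=\max(\gamma_n,0)$. The shape condition is the following.

**Assumption $(\mathcal S)$** *There are measurable functions $q_n:B_n\to(0,\infty)$ and numbers $\varepsilon_n=O(k_n^{-1/2})$ such that, for all $z\in B_n$,*

*(a) $|q_n(z)-\gamma_n^+|\le\varepsilon_n$;*

*(b) the quantile function of $Z/q_n(z)$, given $X=z$ and $Y>\omega_n$, is within $\varepsilon_n$ of that of $T_{\xi_n}$ in $L^6(0,1)$.*

The natural choice of $q_n(z)$ is $a(t;z)/U(t;z)$ at $t=1/\overline F(\omega_n;z)$. Then $\varepsilon_n$ accounts for the second order terms and for $\gamma(z)-\gamma(x)$, so $(\mathcal S)$ is a bias condition of the usual kind, imposed across the window. For the moment estimator a weaker version is enough.

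**Assumption $(\mathcal M)$** *As $(\mathcal S)$, with (b) replaced by the following. Uniformly in $z\in B_n$, the difference $\mathbb E_n[(Z/q_n(z))^t\mid X=z]-c_t(\xi_n)$ is $O(\varepsilon_n)$ for $t=1,2$ and $o(1)$ for $t=3,\dots,6$.*

The last assumption controls the scale.

**Assumption $(\mathcal H)$** *$\sup_{B_n}q_n/\inf_{B_n}q_n\le1+\delta_n\le L$, where $L$ is a known constant.*

If $\gamma>0$, part (a) allows $\delta_n=O(\varepsilon_n)$. In general, $q_n(z)$ is proportional to $m_1(z)/m_0(z)$ up to a factor $1+O(\varepsilon_n)$. Hence, if $\Phi_n\to0$, one can take $\delta_n=O(\Phi_n+\varepsilon_n)$ and any $L>1$.

We first examine the local moment estimator
$$\widehat\gamma_n:=\widehat{\mathbb E}_nZ+1-\frac12\left(1-\frac{(\widehat{\mathbb E}_nZ)^2}{\widehat{\mathbb E}_nZ^2}\right)^{-1}.$$
Define $\bar q_n:=\mathbb E_n[Wq_n(X)]$, $S:=q_n(X)/\bar q_n$ and
$$d_n:=\mathbb E_n[W(S-1)^2]\le\delta_n^2,\qquad \Delta_n:=\frac{(1-\xi_n)(1-2\xi_n)d_n}{1+2(1-\xi_n)d_n}.$$

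**Theorem 1** *Assume $(\mathcal K)$, $(\mathcal M)$ and $(\mathcal H)$. Then $\widehat\gamma_n-\gamma_n=\Delta_n+O_{\mathbb P}(k_n^{-1/2})$. If $d_n\to0$, there are non-random $b_n=O(\varepsilon_n)$ such that*
$$\sqrt{k_n/\tau_n}\,(\widehat\gamma_n-\gamma_n-\Delta_n-b_n)\xrightarrow{D}N(0,\sigma_M^2(\gamma)),$$
*where*
$$\sigma_M^2(\gamma):=\begin{cases}1+\gamma^2,&\gamma\ge0,\\[2pt] \dfrac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)},&\gamma<0.\end{cases}$$
*In particular, when $\varepsilon_n=o(k_n^{-1/2})$, the sequence $\sqrt{k_n/\tau_n}(\widehat\gamma_n-\gamma_n)$ has this limit if and only if $k_nd_n^2\to0$.*

For a common kernel, this contains Theorem 2 of Goegebeur, Guillou, & Osmann (2014). Indeed, by their Lemma 1 and the moment expansions in the proof of their Theorem 1, their hypotheses give $(\mathcal K)$ and $(\mathcal M)$ with $q_n$ constant. They also give $\tau_n/k_n\sim\|K\|_2^2/\{nh_n^pg(x)\overline F(\omega_n;x)\}$, where $g$ is the covariate density. Theorem 1 shows in addition that $\widehat\gamma_n$ is inconsistent unless $d_n\to0$.

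To remove $\Delta_n$, we replace the powers of $Z$ by other functions. For $\varphi\in C_c^\infty(0,\infty)$ and $\beta\in\mathbb R$, the Riemann–Liouville derivative is
$$D^\beta\varphi(t):=\frac1{\Gamma(m-\beta)}\int_0^t\varphi^{(m)}(y)(t-y)^{m-\beta-1}dy,\qquad t\ge0.$$
It does not depend on the choice of the non-negative integer $m>\beta$. Let $U_\alpha$ have density $\alpha(1-y)^{\alpha-1}$ on $(0,1)$, so that $T_{-1/\alpha}$ is distributed as $\alpha U_\alpha$. We regard $1/\Gamma$ as an entire function.

**Lemma 1** *Let $\varphi\in C_c^\infty(0,1)$ and $\beta\ge0$.*

*(i) For $\alpha>0$ and $\theta>\max\operatorname{supp}\varphi$,*
$$\mathbb E\,D^\beta\varphi(\theta U_\alpha)=\frac{\Gamma(\alpha+1)\theta^{-\alpha}}{\Gamma(\alpha-\beta)}\int\varphi(y)(\theta-y)^{\alpha-\beta-1}dy.\tag{2}$$

*(ii) For $\theta>0$, $\mathbb E\,D^\beta\varphi(\theta T_0)=\theta^{-1-\beta}\int\varphi(y)e^{-y/\theta}dy$.*

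*(iii) For each $A>1$, the map $(\beta,s,v)\mapsto D^\beta\varphi(v/s)$ and all its partial derivatives are bounded on $[0,A]\times[1/A,A]\times[0,\infty)$.*

For non-zero $\varphi\ge0$, the first zero of (2) as a function of $\beta$ is at $\beta=\alpha$, whatever the value of $\theta$. This property survives arbitrary mixing over $\theta$.

Fix such a $\varphi\in C_c^\infty(0,1)$ and put
$$\widehat s_n:=\frac{\widehat{\mathbb E}_nZ}{L},\qquad M_n(\beta):=\widehat{\mathbb E}_nD^\beta\varphi(Z/\widehat s_n),\qquad \widehat\alpha_n:=\inf\{\beta\ge0:M_n(\beta)\le0\}.$$
By part (ii), a clearly negative value of $M_n$ is evidence of a short tail. So let
$$\mathcal E_n:=\left\{M_n(\beta)<-N^{-1/4}\|D^{\beta+1}\varphi\|_\infty\text{ for some }\beta\ge0\right\},$$
and define
$$\widetilde\gamma_n:=\begin{cases}-1/\widehat\alpha_n&\text{on }\mathcal E_n,\\ \widehat\gamma_n&\text{otherwise.}\end{cases}\tag{3}$$
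Estimators are set to zero where their formulas are undefined.

**Theorem 2** *Assume $(\mathcal K)$, $(\mathcal S)$ and $(\mathcal H)$. There are non-random $b_n=O(\varepsilon_n)$ for which the following hold.*

*(i) If $\gamma>0$, or if $\gamma=0$ and $k_n\delta_n^4\to0$, then*
$$\sqrt{k_n/\tau_n}\,(\widetilde\gamma_n-\gamma_n-b_n)\xrightarrow{D}N(0,1+\gamma^2).$$

*(ii) If $\gamma<0$, then, with no further condition on $\delta_n$,*
$$\sqrt{k_n}\,(\widetilde\gamma_n-\gamma_n-b_n)/\sigma_n\xrightarrow{D}N(0,1),$$
*where $\sigma_n$ is non-random and bounded away from $0$ and $\infty$. Moreover $k_n\widehat v_n/\sigma_n^2\to1$ in probability, where*
$$\widehat v_n:=\frac{\sum_{i\le N}K_i^2\{D^{\widehat\alpha_n}\varphi(Z_i/\widehat s_n)\}^2}{\widehat\alpha_n^4\,M_n'(\widehat\alpha_n)^2\,(\sum_{i\le N}K_i)^2}.$$

In case (ii), the endpoints in the window may differ by a fixed multiple of their distance to the threshold, and may depend on the covariate in any measurable way. If $\varepsilon_n=o(k_n^{-1/2})$, then $\widehat v_n$ yields asymptotically exact confidence intervals.

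## 3 EFFICIENCY AND SHARPNESS OF THE CONDITIONS

The variance in Theorem 2(ii) depends on $\varphi$ and can be large. It is reduced by combining several test functions. Choose linearly independent $\varphi_1=\varphi,\varphi_2,\dots$ in $C_c^\infty(0,1)$ whose span is dense in that space for every $C^m$ norm; this is possible by separability. For $r\ge1$ and $\beta>0$, define
$$\Psi_\beta:=(D^\beta\varphi_j)_{j\le r},\qquad \Sigma_\beta:=\mathbb E\left[\Psi_\beta(U_\beta)\Psi_\beta(U_\beta)^\top\right],$$
$$a_\beta:=\left(\Gamma(\beta+1)\int_0^1\frac{\varphi_j(y)}{1-y}dy\right)_{j\le r},\qquad \mathcal I_r(\beta):=a_\beta^\top\Sigma_\beta^{-1}a_\beta.$$
With $\widehat\theta_n:=(1+\widehat\alpha_n)\widehat{\mathbb E}_nZ$, let
$$\widehat\alpha_{n,r}:=\widehat\alpha_n+\frac{a_{\widehat\alpha_n}^\top\Sigma_{\widehat\alpha_n}^{-1}\,\widehat{\mathbb E}_n\Psi_{\widehat\alpha_n}(Z/\widehat\theta_n)}{\mathcal I_r(\widehat\alpha_n)}.$$
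Define $\widetilde\gamma_{n,r}$ by (3) with $\widehat\alpha_{n,r}$ in place of $\widehat\alpha_n$.

For $\gamma<0$, write $\alpha:=-1/\gamma$, let $J$ be the largest integer strictly below $\alpha/2$, and set
$$\sigma_*^2(\gamma):=\gamma^2\prod_{j=1}^J\left(\frac{\alpha-j}{j}\right)^2.$$
The next lemma explains this expression. In it, $\ell(y):=1/\alpha+\ln(1-y)$ is the score of $U_\alpha$ with respect to $\alpha$.

**Lemma 2** *In $L^2$ of the law of $U_\alpha$, the orthogonal complement of $\{D^\alpha\varphi:\varphi\in C_c^\infty(0,1)\}$ is*
$$\mathcal N:=\operatorname{span}\{(1-y)^{-j}:0\le j\le J\}.$$
*The squared distance from $\ell$ to $\mathcal N$ is $\mathcal I_*:=\gamma^4/\sigma_*^2(\gamma)$.*

**Theorem 3** *Assume $(\mathcal K)$, $(\mathcal S)$ and $(\mathcal H)$, with $\gamma<0$ and $\delta_n\to0$ at any rate. For each $r$, there are non-random $b_{n,r}=O(\varepsilon_n)$ such that*
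$$\sqrt{k_n/\tau_n}\,(\widetilde\gamma_{n,r}-\gamma_n-b_{n,r})\xrightarrow{D}N\left(0,\gamma^4/\mathcal I_r(\alpha)\right),$$
*and $\gamma^4/\mathcal I_r(\alpha)\downarrow\sigma_*^2(\gamma)$ as $r\to\infty$. If $\varepsilon_n=o(k_n^{-1/2})$, there is a sequence $r_n\to\infty$, depending on the law of the data only through $c_K$, $(k_n)$ and the bounds $(\varepsilon_n)$ and $(\delta_n)$, for which*
$$\sqrt{k_n/\tau_n}\,(\widetilde\gamma_{n,r_n}-\gamma_n)\xrightarrow{D}N(0,\sigma_*^2(\gamma)).$$

For $-1/2<\gamma\le-1/4$ we have $\sigma_*^2=(1+\gamma)^2$. This is the variance of the maximum likelihood estimator for identically distributed data (Drees, Ferreira, & de Haan, 2004), so in this range a vanishing oscillation costs nothing. For $\gamma\le-1/2$ we have $\sigma_*^2=\gamma^2$. At $\gamma=-1/2$ and $\gamma=-1$, $\sigma_*^2$ equals $0.25$ and $1$, against $1.8$ and $4.8$ for $\sigma_M^2$.

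On the other hand, $\sigma_*^2(\gamma)\to\infty$ as $\gamma\uparrow0$. For $\gamma$ near zero, the moment estimator is thus preferable if $k_nd_n^2\to0$ is known to hold. We now show that for slowly vanishing oscillations this loss is unavoidable.

Let $X$ be uniform on a fixed neighborhood of $x$ containing $B_n$, and fix $k_n\le n\mathbb P(X\in B_n)$. Let $\mathcal C_n(\delta_n)$ consist of the laws for which $\overline F(\omega_n;z)=k_n/\{n\mathbb P(X\in B_n)\}$ on $B_n$ and, given $X=z\in B_n$ and $Y>\omega_n$,
$$Y\overset{D}{=}\omega_n\{1+s(z)T_{\gamma_n}/k_n\}.$$
Here $\gamma_n\le0$, and $s:B_n\to(0,2]$ is measurable with $\sup s\le(1+\delta_n)\inf s$. All members agree outside the event $\{X\in B_n,Y>\omega_n\}$. These laws satisfy $(\mathcal K)$, and they satisfy $(\mathcal S)$ with $q_n=s/k_n$ and $\varepsilon_n=O(1/k_n)$.

An estimator $\gamma_n^*$ may be any measurable function of the whole sample. We call it *regular at* $\gamma$ if $\sqrt{k_n}(\gamma_n^*-\gamma_n)$ has one and the same limit law along all sequences in $\mathcal C_n(\delta_n)$ with $\gamma_n=\gamma+O(k_n^{-1/2})$.

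**Theorem 4**

*(i) If $\limsup k_n\delta_n^4>0$, no estimator is regular at $0$.*

*(ii) If $\gamma<0$ and $\limsup\delta_n=\infty$, no estimator satisfies $\gamma_n^*-\gamma_n=O_{\mathbb P}(k_n^{-1/2})$ along all sequences in $\mathcal C_n(\delta_n)$ with $\gamma_n\to\gamma$.*

*(iii) Let $\gamma<0$, $0<\delta_n\to0$ and $k_n\delta_n^{2J}\to\infty$. If an estimator is regular at $\gamma$ with limit $N(0,\sigma^2)$, then $\sigma^2\ge\sigma_*^2(\gamma)$.*

Parts (i) and (ii) match the two conditions of Theorem 2. With a uniform kernel, Theorem 3 attains the bound in (iii). These bounds concern scales restricted only through their oscillation; additional smoothness defines a smaller model.

## 4 ILLUSTRATION: A MOVING ENDPOINT

Consider a fixed law for which, near $x$, the covariate density is bounded away from $0$ and $\infty$. Suppose that, uniformly for $z$ near $x$,
$$\overline F(y;z)=c(z)(y^*(z)-y)^{\alpha(z)}\left\{1+O\big((y^*(z)-y)^\kappa\big)\right\},\qquad y\uparrow y^*(z),$$
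$$|y^*(z)-y^*(x)|+|\alpha(z)-\alpha(x)|\le C_0\|z-x\|^\eta.$$
Here $\kappa,\eta\in(0,1]$, $\alpha:=\alpha(x)>0$, and $c$ is measurable and bounded away from $0$ and $\infty$. Thus $\gamma(x)=-1/\alpha$. Let $K$ be a bounded density supported in the unit ball, and put $u_n:=y^*(x)-\omega_n$.

**Corollary 1** *In this model, take $u_n=n^{-1/(2\kappa+\alpha+p/\eta)}$, $C_0h_n^\eta=u_n/3$ and $L=2$. Then Theorem 2(ii) applies, with*
$$k_n^{-1/2}\asymp n^{-\kappa/(2\kappa+\alpha+p/\eta)}.$$
*If $\kappa=\eta=1$, this rate is $n^{-1/(2+\alpha+p)}$. If in addition $y^*$ has a non-zero gradient at $x$, every choice of $(h_n,\omega_n)$ allowed by Theorem 2 of Goegebeur, Guillou, & Osmann (2014) has $k_n^{-1/2}$ at least of order $n^{-1/(2+\alpha+2p)}$.*

For a two-dimensional covariate and $\gamma(x)=-1$, for instance, the rate improves from $n^{-1/7}$ to $n^{-1/5}$.

## 5 PROOFS

The letter $C$ denotes constants not depending on $n$.

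### 5.1 Proof of Lemma 1

For $a>0$, write $I^af(t):=\Gamma(a)^{-1}\int_0^tf(y)(t-y)^{a-1}dy$. Fubini's theorem gives $I^aI^b=I^{a+b}$. Since $D^\beta\varphi=I^{m-\beta}\varphi^{(m)}$, we get
$$I^aD^\beta\varphi=D^{\beta-a}\varphi.\tag{4}$$
For any real $\beta$ and $t>\max\operatorname{supp}\varphi$, integrating by parts $m$ times gives
$$D^\beta\varphi(t)=\frac1{\Gamma(-\beta)}\int\varphi(y)(t-y)^{-\beta-1}dy.\tag{5}$$

The left side of (2) equals $\Gamma(\alpha+1)\theta^{-\alpha}I^\alpha D^\beta\varphi(\theta)$, so (4) and (5) prove (i). The Laplace transform of $D^\beta\varphi$ at $\lambda$ is $\lambda^\beta$ times that of $\varphi$, which proves (ii).

For (iii), take $m>A+1$ and write
$$D^\beta\varphi(t)=\Gamma(m-\beta)^{-1}\int_0^\infty u^{m-\beta-1}\varphi^{(m)}(t-u)\,du.$$
This is smooth in $(\beta,t)$, and its $t$-derivative is $D^{\beta+1}\varphi$. By (5), $|\partial_\beta^i\partial_t^jD^\beta\varphi(t)|\le Ct^{-1-j}\ln^it$ for $t\ge2$ and $\beta\in[0,A]$. Hence $t^l\partial_\beta^i\partial_t^jD^\beta\varphi(t)$ is bounded for $l\le j$, and the chain rule gives (iii). ∎

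We note one more consequence of (4). Since $I^\beta D^\beta\varphi=\varphi$ for $\beta>0$, the function $D^\beta\varphi$ vanishes identically on $(0,1)$ only if $\varphi$ does. In particular, $\Sigma_\beta$ is invertible.

### 5.2 An auxiliary lemma

Put $V:=Z/\bar q_n$. By $(\mathcal H)$, $1/L\le S\le L$, so $\mathbb E_nV^6\le C$ under $(\mathcal M)$. Minkowski's inequality shows that $(\mathcal S)$ implies $(\mathcal M)$. With $T_{\xi_n}$ independent of $X$, define
$$\widehat P_ng:=\widehat{\mathbb E}_ng(V),\qquad P_ng:=\mathbb E_n[Wg(V)],\qquad P_n^0g:=\mathbb E_n[Wg(ST_{\xi_n})].$$

**Lemma 3** *Assume $(\mathcal K)$, $(\mathcal M)$ and $(\mathcal H)$.*

*(i) If $\mathbb E_n|g_n(V)|^3\le C$, then $(\widehat P_n-P_n)g_n=O_{\mathbb P}(k_n^{-1/2})$. If also $w_n^2:=\mathbb E_n[W^2(g_n(V)-P_ng_n)^2]$ is bounded away from zero, then $\sqrt{k_n}(\widehat P_n-P_n)g_n/w_n\xrightarrow{D}N(0,1)$.*

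*(ii) Under $(\mathcal S)$, with suprema over all $1$-Lipschitz $g$,*
$$\sup_g|(P_n-P_n^0)g|\le C\varepsilon_n,\qquad \sup_g|(\widehat P_n-P_n^0)g|=O_{\mathbb P}(k_n^{-1/2}).$$

*Proof.* The count $N$ is binomial with mean $k_n$, so $N/k_n\to1$ in probability. Given $N$, the pairs $(W_i,V_i)$ are independent with the law of $(W,V)$ under $\mathbb E_n$. Thus $\sum_iW_i/N\to1$ in probability, and
$$(\widehat P_n-P_n)g=\frac{\sum_iW_i\{g(V_i)-P_ng\}}{\sum_iW_i}$$
has centered summands in its numerator. Chebyshev's inequality and Lyapounov's theorem give (i).

The first bound in (ii) follows by coupling the two quantile functions in $(\mathcal S)$, conditionally on $X$. For the second, write $g(v)=g(0)+\int_0^\infty g'(t)\mathbf 1\{v>t\}dt$ and $G_n(t):=P_n\mathbf 1_{(t,\infty)}$. Then
$$\sup_g|(\widehat P_n-P_n)g|\le\frac1{\sum_iW_i}\int_0^\infty\Big|\sum_iW_i\big(\mathbf 1\{V_i>t\}-G_n(t)\big)\Big|dt.$$
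Each summand has variance at most $CG_n(t)\le C\min(1,t^{-6})$. Given $N$, the integral therefore has mean at most $C\sqrt N$. ∎

### 5.3 Proof of Theorem 1

Let $f(u,v):=1-v/\{2(v-u^2)\}$ and $f_n(u,v):=\bar q_nu+f(u,v)$. Then $\widehat\gamma_n=f_n(\widehat{\mathbb E}_nV,\widehat{\mathbb E}_nV^2)$. Writing $c_t=c_t(\xi_n)$, Assumption $(\mathcal M)$ gives
$$\mu_n:=\left(\mathbb E_n[WV],\mathbb E_n[WV^2]\right)=\left(c_1,(1+d_n)c_2\right)+O(\varepsilon_n).$$
For large $n$, these points lie in a compact subset of $\{v>u^2\}$.

Since $c_1^2/c_2=(1-2\xi_n)/\{2(1-\xi_n)\}$,
$$f\left(c_1,(1+d_n)c_2\right)=1-\frac{(1-\xi_n)(1+d_n)}{1+2(1-\xi_n)d_n}=\xi_n+\Delta_n.$$
Also $\bar q_nc_1=\gamma_n^++O(\varepsilon_n)$, because $c_1=1$ when $\gamma_n\ge0$ and $\bar q_n\le\varepsilon_n$ otherwise. Hence
$$b_n:=f_n(\mu_n)-\gamma_n-\Delta_n=O(\varepsilon_n).$$
By Taylor's formula and Lemma 3(i),
$$\widehat\gamma_n-f_n(\mu_n)=(\widehat P_n-P_n)g_n+O_{\mathbb P}(1/k_n),\qquad g_n(v):=\nabla f_n(\mu_n)\cdot(v,v^2).$$
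This proves the first claim.

If $d_n\to0$, the coefficients of $g_n$ converge to those of
$$g(v)=\begin{cases}(\gamma-2)v+v^2/2,&\gamma\ge0,\\ (1-\gamma)^2(1-2\gamma)\{-2v+(1-2\gamma)v^2/2\},&\gamma<0.\end{cases}$$
Moreover $\mathbb E_n[W^2|S^t-1|]\le C\sqrt{d_n}\to0$ for $t\le4$. Therefore $w_n^2=\tau_n\operatorname{Var}g(T_{\min(\gamma,0)})+o(1)$. Inserting $c_1,\dots,c_4$ shows that this variance is $\sigma_M^2(\gamma)$, and Lemma 3(i) gives the normal limit.

The last assertion follows from the first two, since $\Delta_n\asymp d_n$. ∎

### 5.4 Proof of Theorem 2

Put $g_{\beta,s}(v):=D^\beta\varphi(v/s)$ and $\widehat s:=\widehat s_n/\bar q_n$. Then $M_n(\beta)=\widehat P_ng_{\beta,\widehat s}$. By Lemma 3, $\widehat s\to s_0:=c_1(\min(\gamma,0))/L$ in probability.

*Case $\gamma\ge0$.* Under the quantile coupling, $T_{\xi_n}\le T_0$ and $\mathbb E(T_0-T_{\xi_n})\le|\xi_n|=O(k_n^{-1/2})$. So the second bound in Lemma 3(ii) remains true with $T_0$ in the definition of $P_n^0$.

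With that definition, $P_n^0g_{\beta,s}\ge0$ for all $\beta\ge0$ and $s>0$, by Lemma 1(ii). The Lipschitz constant of $g_{\beta,s}$ is $\|D^{\beta+1}\varphi\|_\infty/s$. Hence
$$\inf_{\beta\ge0}\frac{M_n(\beta)}{\|D^{\beta+1}\varphi\|_\infty}\ge-O_{\mathbb P}(k_n^{-1/2}),$$
and $\mathbb P(\mathcal E_n)\to0$.

Part (i) now follows from Theorem 1. Indeed, $d_n=O(\varepsilon_n^2)$ if $\gamma>0$, and $d_n\le\delta_n^2=o(k_n^{-1/2})$ if $\gamma=0$.

*Case $\gamma<0$: consistency.* Let $\alpha_n:=-1/\gamma_n$. Now $s_0=\alpha/\{(\alpha+1)L\}$, so $\alpha S/s_0\ge\alpha+1$. For $s$ in a small compact neighborhood $\mathcal V$ of $s_0$ and large $n$, the variable $\theta:=\alpha_nS/s$ therefore lies in $[1+\alpha/2,C]$. Applying (2) conditionally on $X$ gives
$$P_n^0g_{\beta,s}=\frac{H_n(\beta,s)}{\Gamma(\alpha_n-\beta)},\tag{6}$$
where
$$H_n(\beta,s):=\Gamma(\alpha_n+1)\,\mathbb E_n\left[W\theta^{-\alpha_n}\int\varphi(y)(\theta-y)^{\alpha_n-\beta-1}dy\right].$$
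On $[0,\alpha+1/2]\times\mathcal V$, the functions $H_n$ are bounded away from $0$ and $\infty$ and have bounded derivatives, uniformly in $n$.

Lemmas 1(iii) and 3(ii) give, uniformly in $\beta\in[0,\alpha+1/2]$,
$$M_n(\beta)=H_n(\beta,\widehat s)/\Gamma(\alpha_n-\beta)+O_{\mathbb P}(k_n^{-1/2}).$$
The function $1/\Gamma(\alpha-\beta)$ is positive on $[0,\alpha)$ and negative on $(\alpha,\alpha+1/2]$. Hence $\widehat\alpha_n\to\alpha$ in probability. By continuity of $M_n$, we have $M_n(\widehat\alpha_n)=0$ with probability tending to one. Taking $\beta=\alpha+1/2$ shows that $\mathbb P(\mathcal E_n)\to1$.

*Linearization.* Let $g_n:=g_{\alpha_n,s_0}$ and $\bar H_n:=H_n(\alpha_n,s_0)$. By (6), $P_n^0g_n=0$. By Lemma 1(iii), the Lipschitz constant of $g_{\widehat\alpha_n,\widehat s}-g_n$ is $o_{\mathbb P}(1)$. Lemma 3(ii) then gives
$$(\widehat P_n-P_n^0)g_{\widehat\alpha_n,\widehat s}=\widehat P_ng_n+o_{\mathbb P}(k_n^{-1/2}).$$
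Using (6) and $1/\Gamma(u)\sim u$ as $u\to0$, we obtain
$$\widehat P_ng_{\widehat\alpha_n,\widehat s}=(\alpha_n-\widehat\alpha_n)\{\bar H_n+o_{\mathbb P}(1)\}+\widehat P_ng_n+o_{\mathbb P}(k_n^{-1/2}).\tag{7}$$
The left side vanishes with probability tending to one, and $\widehat P_ng_n=O_{\mathbb P}(k_n^{-1/2})$. Thus $\widehat\alpha_n-\alpha_n=\widehat P_ng_n/\bar H_n+o_{\mathbb P}(k_n^{-1/2})$, and
$$\widetilde\gamma_n-\gamma_n=\gamma^2\widehat P_ng_n/\bar H_n+o_{\mathbb P}(k_n^{-1/2}).$$

*Limit law.* Define
$$b_n:=\gamma^2P_ng_n/\bar H_n,\qquad \sigma_n^2:=\gamma^4\,\mathbb E_n[W^2g_n(V)^2]/\bar H_n^2.$$
Then $b_n=O(\varepsilon_n)$ by Lemma 3(ii), and $\sigma_n$ is bounded. Since the functions $g_n^2$ are uniformly Lipschitz,
$$\mathbb E_n[W^2g_n(V)^2]\ge\inf_{\theta\in[1,C]}\mathbb E\left[\{D^{\alpha_n}\varphi(\theta U_{\alpha_n})\}^2\right]-O(\varepsilon_n).$$
The expectation on the right is continuous in $(\alpha_n,\theta)$. It is positive by the remark closing Section 5.1. So $\sigma_n$ is bounded away from zero, and Lemma 3(i) gives the normal limit.

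*Variance estimator.* Apply Lemma 3(ii) to $\partial_\beta g_{\beta,s}$ and differentiate (6). This gives $M_n'(\widehat\alpha_n)=-\bar H_n+o_{\mathbb P}(1)$. Also $\|g_{\widehat\alpha_n,\widehat s}-g_n\|_\infty=o_{\mathbb P}(1)$, so Chebyshev's inequality yields
$$N^{-1}\sum_iW_i^2g_{\widehat\alpha_n,\widehat s}(V_i)^2=\mathbb E_n[W^2g_n(V)^2]+o_{\mathbb P}(1).$$
Together these prove $k_n\widehat v_n/\sigma_n^2\to1$ in probability. ∎

### 5.5 Proof of Lemma 2

For $j\le J$ and $\varphi\in C_c^\infty(0,1)$, identity (4) gives
$$\int_0^1D^\alpha\varphi(y)(1-y)^{\alpha-j-1}dy=\Gamma(\alpha-j)\varphi^{(j)}(1)=0.$$
So $\mathcal N$ is contained in the orthogonal complement.

Conversely, let $g$ belong to the complement, and put
$$\Lambda(\varphi):=\mathbb E[g(U_\alpha)D^\alpha\varphi(U_\alpha)],\qquad\varphi\in C_c^\infty(0,\infty).$$
For an integer $m>\alpha$, we have $|\Lambda(\varphi)|\le C\|\varphi^{(m)}\|_\infty$, so $\Lambda$ is a distribution. It vanishes on $C_c^\infty(0,1)$ by hypothesis. It vanishes on $C_c^\infty(1,\infty)$ because $D^\alpha\varphi(t)$ involves only the values of $\varphi$ on $(0,t)$. A distribution supported at a point is a finite combination of derivatives at that point (Hörmander, 1990, Theorem 2.3.4). Hence $\Lambda(\varphi)=\sum_j\lambda_j\varphi^{(j)}(1)$.

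Given $\chi\in C_c^\infty(0,1)$, choose $\varphi\in C_c^\infty(0,\infty)$ equal to $I^\alpha\chi$ on $(0,2)$. Then $D^\alpha\varphi=\chi$ on $(0,1)$ and $\varphi^{(j)}(1)=D^{j-\alpha}\chi(1)$. By (5),
$$\int_0^1\chi(y)g(y)\alpha(1-y)^{\alpha-1}dy=\sum_j\frac{\lambda_j}{\Gamma(\alpha-j)}\int_0^1\chi(y)(1-y)^{\alpha-j-1}dy.$$
Since $\chi$ is arbitrary, $g$ is almost everywhere a polynomial in $(1-y)^{-1}$. Square integrability forces its degree to be less than $\alpha/2$. Thus $g\in\mathcal N$.

For the distance, we use the classical computation behind Müntz's theorem. The variable $E:=-\alpha\ln(1-U_\alpha)$ is standard exponential, and $\ell(U_\alpha)=(1-E)/\alpha$. The space $\mathcal N$ is spanned by $e^{jE/\alpha}$, $0\le j\le J$. Since $\mathbb E[e^{uE}e^{u'E}]=1/(1-u-u')$, Gram's formula and Cauchy's determinant give, for $u<1/2$,
$$\operatorname{dist}^2(e^{uE},\mathcal N)=\frac1{1-2u}\prod_{j=0}^J\left(\frac{u-j/\alpha}{1-u-j/\alpha}\right)^2.$$
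Divide by $u^2$ and let $u\to0$. As $1\in\mathcal N$ and $(e^{uE}-1)/u\to E$ in $L^2$, we get
$$\operatorname{dist}^2(\ell,\mathcal N)=\alpha^{-2}\prod_{j=1}^J\left(\frac j{\alpha-j}\right)^2=\mathcal I_*.\qquad∎$$

### 5.6 Proof of Theorem 3

We have $\widehat\theta_n/\bar q_n\to\alpha$ in probability, and $S\to1$ uniformly. For $s$ close to $\alpha$ and large $n$, the ratio $\alpha_nS/s$ therefore stays above the supports of $\varphi_1,\dots,\varphi_r$, at a positive distance from them.

The derivation of (7) did not use the sign of $\varphi$. It thus applies to each $\varphi_j$, with $s_0$ replaced by $\alpha$, and the corresponding constants $\bar H_n$ converge to the entries of $a_\alpha$. With $\psi_n(v):=\Psi_{\alpha_n}(v/\alpha)$, we get $P_n^0\psi_n=0$ and
$$\widehat{\mathbb E}_n\Psi_{\widehat\alpha_n}(Z/\widehat\theta_n)=(\alpha_n-\widehat\alpha_n)a_\alpha+\widehat P_n\psi_n+o_{\mathbb P}(k_n^{-1/2}).$$
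Here we used $\widehat\alpha_n-\alpha_n=O_{\mathbb P}(k_n^{-1/2})$. By continuity of $a_\beta$ and $\Sigma_\beta$,
$$\widehat\alpha_{n,r}-\alpha_n=a_\alpha^\top\Sigma_\alpha^{-1}\widehat P_n\psi_n/\mathcal I_r(\alpha)+o_{\mathbb P}(k_n^{-1/2}).$$
Moreover, $P_n\psi_n=O(\varepsilon_n)$ and $\mathbb E_n[W^2\psi_n(V)\psi_n(V)^\top]=\tau_n\Sigma_\alpha+o(1)$. Lemma 3(i) and the delta method give the first limit.

Next, take $\theta=1$ in (2) and differentiate with respect to $\alpha$ at $\alpha=\beta$. This shows that $a_\alpha=\mathbb E[\Psi_\alpha(U_\alpha)\ell(U_\alpha)]$. So $\mathcal I_r(\alpha)$ is the squared norm of the projection of $\ell$ on the span of $D^\alpha\varphi_1,\dots,D^\alpha\varphi_r$. By the choice of the $\varphi_j$ and Lemma 2, the union of these spans is dense in $\mathcal N^\perp$. Hence $\mathcal I_r(\alpha)\uparrow\mathcal I_*$.

For the last claim, consider the laws that satisfy the assumptions at stage $n$ with the given $c_K,k_n,\varepsilon_n,\delta_n$, and with $\gamma_n\in[-r,-1/r]$. Let $\rho_{n,r}$ be the supremum, over these laws, of the Kolmogorov distance between $N(0,1)$ and the law of
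$$\sqrt{k_n\mathcal I_r(\alpha_n)/\tau_n}\;(\widetilde\gamma_{n,r}-\gamma_n)/\gamma_n^2.$$
Every sequence of such laws has a subsequence along which $\gamma_n$ converges, and the first limit applies along it. So $\rho_{n,r}\to0$ for each $r$, and we may choose $r_n\to\infty$ with $\rho_{n,r_n}\to0$. The functions $\mathcal I_r$ and their limit are continuous in $\alpha$. Dini's theorem gives $\mathcal I_{r_n}(\alpha_n)\to\mathcal I_*$, which completes the proof. ∎

### 5.7 Proof of Theorem 4

We use Le Cam's method with randomized scale functions.

*Reduction.* Let $\nu$ be a law on a compact subinterval of $(0,2]$ whose endpoints have ratio at most $1+\delta_n$. Let $Q_n(\gamma_n,\nu)$ be the law of the sample when the values $s(X_i)$ are replaced by independent draws from $\nu$.

Partition $B_n$ into finitely many cells of probability at most $n^{-3}$, and give $s$ independent values from $\nu$ on the cells. Two covariates share a cell with probability at most $1/n$. So $Q_n(\gamma_n,\nu)$ is within $1/n$, in total variation, of a mixture of sample laws from $\mathcal C_n(\delta_n)$ with index $\gamma_n$. If the probability of an event has the same limit along all sequences of members with the indices $(\gamma_n)$, the convergence is uniform over these members. It therefore also holds under $Q_n(\gamma_n,\nu)$, even when $\nu$ depends on $n$.

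Consider two such models, in which $sT_{\gamma_n}$ has densities $p_n$ and $p_n'$. Put $\mathsf H_n^2:=\int(\sqrt{p_n}-\sqrt{p_n'})^2$; this is unchanged by a common rescaling. The Hellinger affinity of the two sample laws is
$$\left\{1-k_n\mathsf H_n^2/(2n)\right\}^n.\tag{8}$$
In particular, their total variation distance tends to zero if $k_n\mathsf H_n^2\to0$.

*Part (i).* Pass to a subsequence and choose $c>0$ such that $\zeta:=ck_n^{-1/4}\le\delta_n/3$. In the first model take index $0$ and $s=1$, so that $p_n(t)=e^{-t}$. In the second take index $-\zeta^2$ and $s=1/(1\pm\zeta)$ with equal probabilities.

Uniformly for $t\le\zeta^{-1/2}$, the two component densities are
$$\begin{aligned}(1\pm\zeta)\{1-\zeta^2(1\pm\zeta)t\}^{\zeta^{-2}-1}&=\exp\left\{-t\pm\zeta(1-t)-\tfrac12\zeta^2(1-t)^2+O(\zeta^3(1+t)^3)\right\}\\&=e^{-t}\left\{1\pm\zeta(1-t)+O(\zeta^3(1+t)^3)\right\}.\end{aligned}$$
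The terms of order $\zeta$ cancel in the mixture. Both models put mass at most $\exp(-\zeta^{-1/2}/2)$ beyond $\zeta^{-1/2}$. Thus $\mathsf H_n^2=O(\zeta^6)=o(1/k_n)$.

The two indices differ by $c^2k_n^{-1/2}$. The limit law of a regular estimator would therefore be invariant under translation by $c^2$, which is impossible.

For the remaining parts we divide $sT_{\gamma_n}$ by $\alpha$, and write
$$f_{a,\theta}(y):=a\theta^{-a}(\theta-y)^{a-1}\mathbf 1\{0<y<\theta\}.$$
This density corresponds to index $-1/a$ and scale $s=\theta\alpha/a$.

*Part (ii).* Along a subsequence, $\zeta:=1/(1+\delta_n)\to0$. Put $t:=k_n^{-1/2}\min(\zeta^{-\alpha/2},k_n^{1/4})$, and let $\nu$ be the Beta$(1+\alpha,t)$ law. The beta integral gives
$$f_{\alpha+t,1}=\int f_{\alpha,\theta}\,\nu(d\theta).$$
Take $p_n:=f_{\alpha+t,1}$, with index $-1/(\alpha+t)$ and constant scale. Let $p_n'$ be the mixture of the $f_{\alpha,\theta}$ under $\nu$ conditioned on $[\zeta,1]$; its index is $-1/\alpha$.

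Then $p_n'=(p_n-u)/(1-\int u)$, where $u$ vanishes outside $(0,\zeta)$ and, on that interval,
$$0\le u(y)=\frac{\alpha\,\Gamma(1+\alpha+t)}{\Gamma(1+\alpha)\Gamma(t)}\int_y^\zeta(\theta-y)^{\alpha-1}(1-\theta)^{t-1}d\theta\le Ct\zeta^\alpha.$$
Since $p_n$ is bounded away from zero on $(0,1/2)$, we get $|p_n'/p_n-1|\le Ct\zeta^\alpha$ on $(0,1)$. Hence $k_n\mathsf H_n^2\le C\zeta^\alpha\to0$.

The two indices differ by an amount of order $t$, with $t\to0$ and $\sqrt{k_n}\,t\to\infty$. An estimator with error $O_{\mathbb P}(k_n^{-1/2})$ along all sequences would distinguish the two models, a contradiction.

*Part (iii).* Write $f:=f_{\alpha,1}$ and $\delta:=\delta_n$. For $1\le j\le J$, let
$$\ell_j:=\partial_\theta^jf_{\alpha,\theta}\big|_{\theta=1}/f\quad\text{on }(0,1).$$
This is a polynomial of exact degree $j$ in $(1-y)^{-1}$. It has mean zero under $f$, as one sees by differentiating $\int f_{\alpha,\theta}=1$, which is legitimate because $j<\alpha$. So the $\ell_j$ span the centered elements of $\mathcal N$. Since $\ell$ is centered, Lemma 2 provides $\lambda_1,\dots,\lambda_J$ such that
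$$\ell_*:=\ell+\sum_j\lambda_j\ell_j\qquad\text{satisfies}\qquad\int\ell_*^2f=\mathcal I_*.$$

Fix distinct $t_0,\dots,t_J\in[0,1]$ and put $\theta_i:=1+\delta t_i$. Solve the Vandermonde systems $\sum_iw_{ij}t_i^l=j!\,\mathbf 1\{l=j\}$, $0\le l\le J$. Define
$$\pi_i:=\frac1{J+1},\qquad \pi_i':=\pi_i+k_n^{-1/2}\sum_{j=1}^J\lambda_j\delta^{-j}w_{ij},\qquad \alpha':=\alpha+k_n^{-1/2}.$$
The $\pi_i'$ sum to one, and $\pi_i'\to\pi_i$ because $k_n\delta^{2J}\to\infty$. Take $p_n:=\sum_i\pi_if_{\alpha,\theta_i}$ and $p_n':=\sum_i\pi_i'f_{\alpha',\theta_i}$. Then
$$\sqrt{k_n}(p_n'-p_n)=R_0+\sum_{j=1}^J\lambda_jR_j,$$
where
$$R_0:=\sqrt{k_n}\sum_i\pi_i'(f_{\alpha',\theta_i}-f_{\alpha,\theta_i}),\qquad R_j:=\delta^{-j}\sum_iw_{ij}f_{\alpha,\theta_i}.$$
Pointwise on $(0,1)$, we have $R_0\to\ell f$, $R_j\to\ell_jf$ and $p_n,p_n'\to f$. At any $y>1$, both densities eventually vanish.

We next check that each $R_j^2/p_n$ is uniformly integrable on $(0,2)$. Since $f_{\alpha',\theta}/f_{\alpha,\theta}=(\alpha'/\alpha)(1-y/\theta)^{\alpha'-\alpha}$,
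$$R_0^2/p_n\le C\sum_i\{1+|\ln(1-y/\theta_i)|\}^2f_{\alpha,\theta_i}(y).$$
Each term on the right is a dilation, by a factor tending to one, of a fixed integrable function. So the right side converges in $L^1$.

For $j\ge1$ and $y<1-\delta$, Taylor's formula in $\theta$ gives $|R_j|\le C(1-y)^{\alpha-1-j}$, while $p_n\ge(1-y)^{\alpha-1}/C$. On this range $R_j^2/p_n\le C(1-y)^{\alpha-1-2j}$, which is integrable because $2j<\alpha$. On the remaining range, $|R_j|\le C\delta^{-j}p_n$ gives
$$\int_{y\ge1-\delta}R_j^2/p_n\le C\delta^{\alpha-2j}\to0.$$

As $(\sqrt{p_n'}-\sqrt{p_n})^2\le(p_n'-p_n)^2/p_n$, Vitali's theorem yields
$$k_n\mathsf H_n^2\to\tfrac14\int\ell_*^2f=\mathcal I_*/4.$$
By (8), the affinity of the sample laws tends to $\exp(-\mathcal I_*/8)$.

Under the two models, $\sqrt{k_n}(\gamma_n^*-\gamma)$ converges to $N(0,\sigma^2)$ and $N(\gamma^2,\sigma^2)$, whose affinity is $\exp\{-\gamma^4/(8\sigma^2)\}$. Affinity does not decrease under measurable maps, and it is upper semicontinuous under weak convergence. Hence $\gamma^4/\sigma^2\le\mathcal I_*$, that is, $\sigma^2\ge\sigma_*^2(\gamma)$. ∎

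### 5.8 Proof of Corollary 1

For $z\in B_n$, put $u_n(z):=y^*(z)-\omega_n\in[2u_n/3,4u_n/3]$. Since $h_n^\eta\ln u_n\to0$, we have $\overline F(\omega_n;z)\asymp u_n^\alpha$ uniformly on $B_n$. Hence $(\mathcal K)$ holds, and
$$k_n\asymp nh_n^pu_n^\alpha\asymp u_n^{-2\kappa}.$$

Given $X=z$ and $Y>\omega_n$, the variable $G:=(y^*(z)-Y)/u_n(z)$ satisfies $\mathbb P(G<t)=t^{\alpha(z)}\{1+O(u_n^\kappa)\}$, uniformly in $z$ and $t\in(0,1]$. Its quantile function is therefore
$$v^{1/\alpha(z)}\{1+O(u_n^\kappa)\}=v^{1/\alpha}+O(u_n^\kappa),$$
uniformly in $v\in(0,1)$. Also
$$Z=\ln\{1+u_n(z)(1-G)/\omega_n\}=\frac{u_n(z)}{\omega_n}\{1-G+O(u_n)\}.$$
So $(\mathcal S)$ holds with $q_n(z)=u_n(z)/(\alpha\omega_n)$ and $\varepsilon_n=O(u_n^\kappa)=O(k_n^{-1/2})$, and $(\mathcal H)$ holds with $L=2$. This proves the first claim.

For the comparison, let $(h_n,\omega_n)$ satisfy the hypotheses of the cited theorem. For a negative index, its bias function is at least of order $a/U$, which here is of order $u_n$. Its bias condition thus gives $u_n=O(k_n^{-1/2})$.

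The calculation above, with $\kappa=1$, gives
$$\frac{m_1(z)}{m_0(z)}=\frac{u_n(z)\{1+O(u_n(z))\}}{\omega_n\{1+\alpha(z)\}}.$$
Since the gradient of $y^*$ is non-zero, $\sup_{B_n}|u_n(z)-u_n|\asymp h_n$. Condition (1) then forces $h_n/u_n=O(\Phi_n+u_n)=O(k_n^{-1/2})$, so $h_n=O(1/k_n)$. Therefore
$$k_n\asymp nh_n^pu_n^\alpha=O(nk_n^{-p-\alpha/2}),$$
which gives $k_n^{1/2}=O(n^{1/(2+\alpha+2p)})$. ∎
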